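# A Prior-Free Incentive Mechanism for Blockchain Storage with Asymptotically Minimal Excess Fees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Fang, Cheung, Cai and Huang showed that a fee and a waiting tax can cover miners' storage costs with no loss of social welfare. Their designer knows every user's utility, users have two types and one impatience level, and a block holds one transaction. We remove these restrictions. We keep the assumptions that miners are myopic and that each of $N$ identified users generates at most $1/N$ of the throughput. Users may have arbitrary private concave utilities and private linear waiting costs. Blocks hold $K$ transactions, and block intervals are i.i.d. with a finite exponential moment. Our mechanism attains the social optimum in every pure Nash equilibrium in undominated strategies, reimburses every miner, and gives every user a nonnegative payoff. For a fixed block process and $N\to\infty$, users' payments exceed the storage cost by at most a fraction $(1+o(1))/(2N)$ of the optimal welfare. This is best possible, including the constant, among mechanisms with these guarantees in which users only choose rates and truthfully declare their impatience. For $K=1$, allowing negative user payoffs changes the optimal fraction to $\Theta(N2^{-N/2})$.

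## Nomenclature

| Symbol | Meaning |
|---|---|
| $N$, $M$ | Numbers of users and miners; $a=1/N$ |
| $K$, $\mu$ | Block capacity and block rate |
| $\alpha_m$, $c_m$ | Mining power and storage cost per byte of miner $m$ |
| $x_n$, $\gamma_n$ | Load and impatience of user $n$ |
| $U_n$, $W_n$ | Utility of user $n$, before and after storage cost |
| $L(s)$ | Mean pool size at load $s$ |
| $h$, $\pi_n$, $\Omega$ | Credit function, waiting tax, excess fee |

For a nonnegative vector $v$, we write $|v|$ for the sum of its entries.

## I. Introduction

A blockchain transaction delays other transactions while it is pending, and all miners store it once it is recorded. Liu et al. [1] priced both effects with a Fee and Waiting Tax (FWT) mechanism. Their main result (Theorem 3 and Proposition 2 there) is that the optimal FWT mechanism covers the total storage cost and still reaches the unconstrained social optimum. Its taxes pass from user to user, so the users keep the surplus.

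That result needs a well-informed designer. The taxes are computed from the users' utilities and charged according to each user's true type. It also assumes two linear utility types, a common impatience level and one transaction per block, and it selects one symmetric equilibrium. Larger blocks are left to future work.

This raises two questions:

- (i) *Can a designer who knows nothing about users' preferences obtain the same guarantee for general blocks?*
- (ii) *How much must users then pay beyond the storage cost?*

We answer them with a Fee and Rebated Waiting Tax (FRWT) mechanism. Each user pays for the delay he causes and receives a rebate that depends only on the other users. Charging for delay is a classical idea. The main difficulty is to return almost all of the tax without a deficit or a negative rebate, even when the system is nearly full.

Our results hold in the model of Section III, which retains the per-user rate limit of [1]:

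- *Social optimum with private preferences:* For all concave utilities and impatience levels, pure equilibria in undominated strategies exist. Each is optimal over all feasible generation rates and all inclusion rules (Theorem 2).
- *Sharp bound on excess fees:* For a fixed block process, the excess fee can be held to $(1+o(1))/(2N)$ of the optimal welfare, with no deficit and nonnegative user payoffs. No mechanism admissible under Definition 2 has a better constant (Theorem 3).
- *Improvement over residual cost sharing:* The closest earlier guarantee we know is Moulin's $2/\log N$ [12], whose hypothesis on the cost corresponds to $K=1$ and common impatience. His rule needs order $1/\log N$ even under the rate limit (Proposition 2).
- *Cost of voluntary participation:* For $K=1$, the optimal fraction becomes $\Theta(N2^{-N/2})$ if user payoffs may be negative (Theorem 4).

Section II discusses earlier work and Section III gives the model. Sections IV–VI solve the three stages in reverse order. Section VII makes two analytical comparisons, and Section VIII concludes. All proofs are in the appendices.

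## II. Literature Review

Two lines of work are relevant: blockchain fees, and efficient pricing with redistribution.

### A. Storage and Waiting Costs in Blockchain

The three-stage model comes from [1]; our comparisons refer to its March 2021 version. Liu et al. [2] later handled heterogeneous miners through fees and transaction expiration times. Dorri et al. [3] proposed sharing a storage fee among the storing nodes, as we do. Huberman et al. [4] analyzed fee bidding by infinitesimal users in a bulk-service queue, and Seo and Kim [5] extended that analysis to general block intervals. We use the same queue, but each of our users controls a positive share of the load, and congestion charges are returned.

### B. Efficient Pricing and Redistribution

Our tax is of Groves type [6]. Dolan [7] used such taxes in priority queues. Mendelson and Whang [8] gave efficient priority prices for infinitesimal users with known demand curves. Rebates that depend only on the other agents were developed for auctions in [9]–[11].

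The closest work is Moulin [12]. For a single convex cost, he characterized the rules whose equilibrium demands are efficient. He showed that exact balance requires a polynomial cost. For totally monotone costs, he bounded the excess payment of his residual rule by $2/\log N$ times the efficient surplus. Participation and ranking under that rule are studied further in [13].

Our potential argument follows [12], and the first step of our lower bounds follows [12], [14]. Our operator $J$ is a three-coordinate version of the inclusion–exclusion behind the residual rule, and resembles a higher-order jackknife [15]. The new ingredients are the level-by-level rebate, the treatment of the queue's pole, and the matching lower bounds.

## III. System Model

We describe the blockchain, the mechanism and the order of play.

### A. Blockchain Operation

A block holds at most $K\ge1$ of the transactions pending when it is found. Block intervals are positive and i.i.d., with mean $1/\mu$ and a finite exponential moment. This covers both exponential intervals and fixed slots. Each block is found independently by miner $m$ with probability $\alpha_m\in(0,1)$. Transaction sizes are i.i.d. with mean $\bar s$, and miner $m$ bears cost $c_m$ for each recorded byte.

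There are $N\ge2$ users. User $n$ generates an independent Poisson stream of rate $K\mu x_n$, where his *load* satisfies
$$0\le x_n\le a=1/N. \tag{1}$$
For $K=1$, this is constraint (5) of [1].

His utility per unit time $U_n(x_n)$ is continuous and concave, with $U_n(0)=0$. Each of his pending transactions costs him $\gamma_n>0$ per unit time. Put
$$W_n(x_n)=U_n(x_n)-K\mu\bar s\,x_n\sum_m c_m .$$
If $Q_n$ is his time-average number of pending transactions, the social welfare is
$$sw=\sum_n\big(W_n(x_n)-\gamma_nQ_n\big).$$
Let $\mathrm{OPT}$ be its maximum over all loads satisfying (1) and all inclusion rules.

The *population* $(U_n,\gamma_n)_n$ is unknown to the designer. The other parameters are public. As in [1], identities are fixed, and we do not consider collusion or transactions created by miners.

### B. FRWT Mechanism

Each transaction carries a *level* $b>0$, which is its declared impatience. Let $x_n(t)$ be user $n$'s load at levels above $t$. Let $Q_{-n}(t)$ be the mean number of the other users' pending transactions at levels above $t$.

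1. *Storage fee.* A recorded transaction pays $\sum_m c_m$ per byte, of which miner $m$ receives $c_m$.
2. *Priority bonus.* The producer of a block receives $\beta>0$ times the sum of its levels. The producer of the next block pays this bonus.
3. *Rebated waiting tax.* Given a *credit function* $h:[0,a]^{N-1}\to\mathbb R$ with $h(0)=0$, user $n$ pays, per unit time,
$$\pi_n=\int_0^\infty\big[Q_{-n}(t)-h(x_{-n}(t))\big]\,dt. \tag{2}$$

The *excess fee* $\Omega=\sum_n\pi_n$ is shared equally by the miners. The amounts $\pi_n-\Omega x_n/|x|$ sum to zero. Thus (2) amounts to user-to-user taxes, as in [1], together with a fee surcharge of total size $\Omega$.

### C. Three-stage Stackelberg Game

The designer chooses $h$ in Stage I. Users choose loads and levels in Stage II. Miners fill the blocks in Stage III.

## IV. Stage III: Selection Equilibrium of Miners

We first show that miners serve transactions in order of level.

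### A. Model of Transaction Selection

Miners are myopic, so they consider only the transfers and costs caused by the current block. Storage fees cancel storage costs. The excess fee depends on long-run averages, so one selection does not affect it. Write $b(X)$ for the sum of the levels in a set $X$ of transactions.

**Game 1 (Transaction Selection).** Each miner $m$ chooses a set $X_m$ of at most $K$ pending transactions. His expected payoff is
$$v_m=\beta\alpha_m\Big[b(X_m)-\sum_j\alpha_jb(X_j)\Big].$$

### B. Nash Equilibrium Analysis

**Theorem 1 (Miners' Equilibrium).** *It is a dominant strategy to select $K$ transactions of highest level, or the whole pool if it has fewer than $K$. When all miners do so, $v_m=0$ for every $m$.*

As in [1], ties go to the oldest transaction. When $\Omega\ge0$, each miner therefore recovers his own storage cost in expectation, whatever his mining power.

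## V. Stage II: Generation Equilibrium of Users

We next compute the waiting costs and solve the users' game.

### A. Model of Transaction Generation

**Game 2 (Transaction Generation).** Each user $n$ divides a load $x_n\in[0,a]$ among finitely many levels. His payoff is
$$u_n=W_n(x_n)-\gamma_nQ_n-\pi_n .$$
If $|x|=1$, the queue is unstable and all payoffs are $-\infty$.

**Definition 1.** A strategy of user $n$ is *truthful* if it uses no level other than $\gamma_n$. An *undominated equilibrium* is a pure Nash equilibrium in which no user's strategy is weakly dominated by another pure strategy.

### B. Nash Equilibrium Analysis

Let $L(s)$ be the mean pool size at total load $s<1$ when every block is filled as far as possible. Define
$$S(s)=sL'(s)-L(s).$$

**Lemma 1 (Pool Size).**

1. *$L$ is strictly convex and $L(0)=0$.*
2. *For some $A>0$, the function $L(s)-A/(1-s)$ extends analytically to a neighborhood of $[0,1]$.*
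3. *There are $s_0\in(0,1/4]$ and $C$ such that $L'''(s)\ge0$ and $s^3\max_{[0,s]}L'''\le CS(s)$ for $0\le s\le s_0$.*

*For $K=1$, we have $L(s)=As/(1-s)$.*

It follows that $S>0$ on $(0,1)$ and that, for some $c>0$,
$$S(1-\varepsilon)=\frac{A+O(\varepsilon)}{\varepsilon^2},\qquad S(s)\ge\frac{c}{(1-s)^2}\quad\text{for }s\ge s_0/2. \tag{3}$$

The next lemma is the usual priority rule [16], stated for bulk service.

**Lemma 2 (Priority).** *Under any inclusion rule, streams of total load $s$ have mean backlog at least $L(s)$. Equality holds if blocks are filled with priority to these streams.*

The total waiting cost is the integral over $t$ of the backlog of users with $\gamma_n>t$. Lemma 2 therefore gives $\mathrm{OPT}=\max_x\Phi(x)$, where
$$\Phi(x)=\sum_nW_n(x_n)-\Psi(x),\qquad \Psi(x)=\int_0^\infty L\Big(\sum_{n:\gamma_n>t}x_n\Big)dt .$$

**Theorem 2 (Users' Equilibria).** *For every credit function and every population, Game 2 has an undominated equilibrium. Every undominated equilibrium is truthful and has $sw=\mathrm{OPT}$.*

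So $h$ affects only the division of the welfare. For $x\in[0,a]^N$ with $|x|<1$, define
$$D(x)=(N-1)L(|x|)-\sum_nh(x_{-n}).$$

**Proposition 1 (Reduction to One Level).** *The following hold at every undominated equilibrium.*

1. *If $h(z)\ge L(|z|)$ for all $z$, then $u_n\ge0$ for all $n$.*
2. *If $D(x)\ge0$ for all $x$, then $\Omega\ge0$.*
3. *If $\delta\ge0$ and $D(x)\le\delta S(|x|)$ for all $x$, then $\Omega\le\delta\,\mathrm{OPT}$.*

None of these conditions involves the population. One credit function can thus serve all utilities and impatience levels.

## VI. Stage I: Optimal FRWT Mechanism of Protocol Designer

We now formulate the designer's problem and solve it asymptotically.

### A. Mechanism Design Problem

We compare FRWT with all mechanisms on the same user strategies. Such a mechanism assigns an inclusion rule and users' payments to each strategy profile. It may treat users differently, but it may not depend on the population. Its excess fee $\Omega$ is the users' total payment minus the total storage cost.

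**Definition 2 (Admissible Mechanism).** A mechanism is *admissible* if every population has a designated pure Nash equilibrium at which:

- (A1) all users are truthful;
- (A2) $sw=\mathrm{OPT}$;
- (A3) $\Omega\ge0$;
- (A4) every user has a nonnegative payoff.

Its *excess fee ratio* is the least $\delta$ such that $\Omega\le\delta\,\mathrm{OPT}$ at all designated equilibria. Let $\delta_N^*$ be the infimum of this ratio over admissible mechanisms.

### B. Optimal Solution

*1) Difference operator.* For a function $f$, a nonnegative vector $v$ and a set $I$ of its indices, let
$$\Delta_If(v)=\sum_{I'\subseteq I}(-1)^{\#I'}f\Big(|v|-\sum_{l\in I'}v_l\Big),\qquad E_jf(v)=\sum_{\#I=j}\Delta_If(v).$$
For $N\ge3$ and $z\in[0,a]^{N-1}$, put
$$Jf(z)=(1-a)f(|z|)+aE_1f(z)+\frac{2}{N(N-2)}E_2f(z).$$

*2) Separating the pole.* Fix a smooth $\varphi:[0,1]\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,1]$. Set
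$$P(\varepsilon)=A\varphi(\varepsilon)/\varepsilon,\qquad R(s)=L(s)-P(1-s).$$
Then $R$ is smooth on $[0,1]$ and equals $L$ on $[0,1/2]$.

*3) Flattening the pole.* Fix $\tau\in(0,1)$. Let $\psi$ be the convolution of $\max\{u,2+\tau\}$ with a smooth even probability density supported in $[-\tau,\tau]$. It is nondecreasing and satisfies $\psi(u)\ge u$. It equals $2+\tau$ for $u\le2$, and equals $u$ for $u\ge2+2\tau$. Set
$$G(\varepsilon)=A\varphi(\varepsilon)N^2/\psi(N^2\varepsilon).$$

*4) Credit function.* With a constant $B$ fixed in Appendix C, define
$$h(z)=JR(z)+JG(a\mathbf 1-z)-g(z),\qquad g(z)=\frac{Ba^3}{(1-|z|)^2}\,\mathbb 1\{|z|\ge s_0/2\}. \tag{4}$$

**Theorem 3 (Optimal Excess Fee).** *Fix $K$ and the block interval distribution.*

- *(a) For every $N\ge2$, under the credit $h(z)=L(|z|)$, every undominated equilibrium satisfies (A1)–(A4).*
- *(b) For every $\tau\in(0,1)$ there are $B$ and $N_0$, independent of the population, with the following property. For $N\ge N_0$, under the credit (4), every undominated equilibrium satisfies (A1)–(A4) and*
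$$\Omega\le\frac{1+2\tau}{2N}\,\mathrm{OPT}.$$
- *(c) Every admissible mechanism has excess fee ratio at least $\frac1{2N}-O(N^{-2})$.*

*Consequently, $\delta_N^*=(1+o(1))/(2N)$.*

The constant $1/2$ depends on neither $K$ nor the interval distribution, because it comes from the pole alone. Conditions (A3) and (A4) limit the credit of a user facing nearly full loads to about $AN^2/2$. At spare capacity $\varepsilon$, about $NA(1/\varepsilon-N^2/2)$ then stays unreturned, against welfare of about $A/\varepsilon^2$. The quotient peaks at $\varepsilon=N^{-2}$, which is the scale at which $G$ is flattened.

The setting of [1] is the case of $K=1$, exponential intervals, equal storage costs, common impatience and two linear utilities. There, Theorem 3(a) gives the same welfare and sufficient fee guarantees with no knowledge of the users' preferences. Our tax is nonlinear in the rates, and Appendix D shows that this is necessary.

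## VII. Performance Evaluations

We make two analytical comparisons, both for $K=1$.

### A. Comparison with Residual Cost Sharing

Moulin's residual rule [12] is balanced whenever some user is idle. In our notation, it has $D=(N-1)\Delta_{\mathcal N}L$, where $\mathcal N=\{1,\dots,N\}$.

**Proposition 2.** *For $K=1$, the residual rule has $\sup_xD(x)/S(|x|)\ge(1-o(1))/(e\ln N)$, where $x$ ranges over loads satisfying (1) with $0<|x|<1$.*

So the rate limit alone does not bring the earlier rule down to order $1/N$.

### B. Impact of Voluntary Participation

**Theorem 4.** *Let $K=1$ and remove (A4) from Definition 2. Then the optimal excess fee ratio is $\Theta(N2^{-N/2})$, and an FRWT mechanism attains this order.*

For $K=1$, almost all of the excess fee in Theorem 3 is therefore the price of voluntary participation.

## VIII. Conclusion

Storage costs can be covered at the social optimum without knowledge of users' utilities or impatience, for any block capacity. Among admissible mechanisms, the least worst-case excess fee is asymptotically $1/(2N)$ of the optimal welfare.

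The upper bound uses the rate limit (1), and we have not computed the threshold $N_0$. The lower bounds do not cover mechanisms that collect further messages from users. False identities and collusion remain open.

## Appendix A. Proofs of Theorem 1 and Lemmas 1 and 2

**Theorem 1.** The coefficient of $b(X_m)$ in $v_m$ is $\beta\alpha_m(1-\alpha_m)>0$, and levels are positive. If all $b(X_j)$ are equal, then $v_m=0$. ∎

**Lemma 1.** Let $\xi$ be $K\mu$ times a block interval, so that $\mathbb E\xi=K$. Let $Y$ be the stationary pool size just after a block. It obeys the recursion $Y'=(Y+\text{arrivals}-K)_+$. The renewal reward theorem gives
$$L(s)=\mathbb EY+s\,\mathbb E\xi^2/(2K).$$

We use two classical facts, valid for $0<s<1$. First, if $Z_k$ counts the arrivals in $k$ intervals, Spitzer's identity [17] gives
$$\mathbb EY=\sum_{k\ge1}k^{-1}\,\mathbb E(Z_k-kK)_+ . \tag{5}$$
Second ([18]; see also [5, Sec. 3]), the function $F_s(\zeta)=\zeta^K-\mathbb Ee^{-s\xi(1-\zeta)}$ has exactly $K-1$ zeros $\zeta_i$ in the open unit disc, counted with multiplicity, and
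$$\mathbb E\zeta^Y=\frac{K(1-s)(\zeta-1)}{F_s(\zeta)}\prod_i\frac{\zeta-\zeta_i}{1-\zeta_i}.$$
Differentiating at $\zeta=1$ yields
$$\mathbb EY=\sum_i\frac1{1-\zeta_i}+\frac{s^2\mathbb E\xi^2-K(K-1)}{2K(1-s)}. \tag{6}$$

*Part 1.* For an integer $j\ge1$, the map $v\mapsto\mathbb E(\mathrm{Poi}(v)-j)_+$ has second derivative $\Pr(\mathrm{Poi}(v)=j-1)>0$. So every term of (5) is strictly convex in $s$. Clearly $L(0)=0$.

*Part 2.* The last term of (6) is $A/(1-s)$ plus a polynomial, with $A=(\operatorname{Var}\xi+K)/(2K)$. It remains to treat the sum.

By the exponential moment, $H_s(\zeta)=F_s(\zeta)/(\zeta-1)$ is jointly analytic near $[0,1]\times\{|\zeta|\le1\}$, and $H_s(1)=K(1-s)$. For $s>0$, the function $F_s$ has no zero on the unit circle other than $1$, since $|\mathbb Ee^{-s\xi(1-\zeta)}|<1$ there.

Fix $s^*\in[0,1]$. Draw small circles around the zeros of $H_{s^*}$ in the closed disc, omitting the point $1$. For $s\in(0,1)$ near $s^*$, continuity of zeros shows that the enclosed zeros of $H_s$ are exactly the $\zeta_i$:

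- If $0<s^*<1$, then $H_{s^*}$ has no zero on the unit circle.
- If $s^*=0$, then $H_0$ has exactly $K-1$ zeros, the nontrivial $K$-th roots of unity.
- If $s^*=1$, the zero at $1$ is simple, since $\partial_\zeta H_1(1)=-KA$. It moves to $1+(1-s)/A+O((1-s)^2)$, which is outside the disc.

Hence the sum equals $\frac1{2\pi i}\oint\frac{\partial_\zeta H_s(\zeta)}{H_s(\zeta)(1-\zeta)}\,d\zeta$, which is analytic in $s$ near $s^*$. At $s=0$ it equals $(K-1)/2$, so the extension agrees with $L(0)=0$.

*Part 3.* For $K=1$, (6) gives $L=As/(1-s)$ and $S=As^2/(1-s)^2$, and the claim follows.

For $K\ge2$, choose $\theta_0>0$ with $\mathbb Ee^{\theta_0\xi}<\infty$. For small $s$, put $v=\theta_0/s\ge2$. Since $j_+\le v^{j-1}$ for all integers $j$, (5) gives
$$\mathbb EY\le v^{-1}\sum_{k\ge1}\big(v^{-K}\mathbb Ee^{\theta_0\xi}\big)^k=O(s^{K+1}).$$
By Parts 1 and 2, $L=d_1s+d_2s^p+O(s^{p+1})$ with $p\ge3$ and $d_2>0$. Near zero, $L'''$ is then nonnegative and of order $s^{p-3}$, while $S$ is of order $s^p$. ∎

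**Lemma 2.** Compare the backlog $q$ of these streams with their backlog $q^*$ under priority, on the same sample path. An arrival raises both by one. A block leaves at least $(q-K)_+$ in the first system and exactly $(q^*-K)_+$ in the second. By induction $q\ge q^*$ at all times, and $q^*$ has time average $L(s)$. ∎

## Appendix B. Proofs of Theorem 2 and Proposition 1

**Step 1: truthful levels are dominant.** Give user $n$'s transactions weight $\gamma_n$, and give every other transaction its level as weight. Let $q(t)$ be the mean backlog of transactions with weight above $t$. By (2),
$$u_n=W_n(x_n)-\int_0^\infty q(t)\,dt+\int_0^\infty h(x_{-n}(t))\,dt. \tag{7}$$
Lemma 2 gives
$$q(t)\ge L\big(x_n\mathbb 1\{t<\gamma_n\}+|x_{-n}(t)|\big),$$
with equality if $n$ is truthful. So the truthful strategy with the same total load is always at least as good.

Now suppose that $n$ puts positive load on a level $b\ne\gamma_n$. Choose a level $b'$ strictly between them that $n$ does not use. Let one other user send load $y\in(0,a)$ at $b'$, and let the rest be idle. Write $x'=x_n(b')$. Strict convexity gives the following.

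- If $b<\gamma_n$, then $x'<x_n$. For $t\in(b',\gamma_n)$, we have $q(t)=L(x')+L(x_n+y)-L(x'+y)>L(x_n)$.
- If $b>\gamma_n$, then $x'>0$. For $t\in(\gamma_n,b')$, we have $q(t)=L(x'+y)-L(x')>L(y)$.

Thus every untruthful strategy is weakly dominated.

**Step 2: existence.** On truthful profiles, (7) shows that $u_n$ equals $\Phi(x)$ plus a term independent of $x_n$. The function $\Phi$ is continuous on $\{|x|<1\}$ and tends to $-\infty$ as $|x|\to1$. So it has a maximizer $x^*$. By Step 1, the truthful profile $x^*$ is a Nash equilibrium.

Since $\Phi$ is strictly concave in $x_n$, a strategy that dominated user $n$'s would need total load $x_n^*$. By Step 1, no such strategy is ever strictly better. So this equilibrium is undominated.

**Step 3: optimality.** Let $x$ be the loads of any undominated equilibrium. It is truthful by Step 1. Also $|x|<1$, since an idle user has a finite payoff.

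Put $p_n=\partial_n\Psi(x)$. The load $x_n$ maximizes $W_n-\Psi(\cdot,x_{-n})$, and $W_n$ is concave. Therefore
$$W_n(x_n')-W_n(x_n)\le p_n(x_n'-x_n)\quad\text{for all }x_n'\in[0,a]. \tag{8}$$
Summing over $n$ and using the convexity of $\Psi$ gives $\Phi(x')\le\Phi(x)$ for all $x'$. This proves Theorem 2.

**Step 4: payments.** An idle user would receive $\int[h(x_{-n}(t))-L(|x_{-n}(t)|)]\,dt$. His equilibrium payoff is at least this amount, which proves Part 1 of Proposition 1.

Next, $\sum_nQ_{-n}(t)=(N-1)L(|x(t)|)$. Hence $\Omega=\int D(x(t))\,dt$, which proves Part 2.

Finally, $p_n=\int_0^{\gamma_n}L'(|x(t)|)\,dt$. Taking $x_n'=0$ in (8) gives
$$\mathrm{OPT}\ge\sum_np_nx_n-\Psi(x)=\int_0^\infty S(|x(t)|)\,dt,$$
which proves Part 3. ∎

## Appendix C. Proof of Theorem 3(a) and (b)

For $v\ne0$, convexity and $L(0)=0$ give $L(|v|)-L(|v|-v_l)\ge v_lL(|v|)/|v|$. Summing over $l$, and using convexity again for $E_2$, we get
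$$E_1L(v)\ge L(|v|),\qquad E_2L(v)\ge0. \tag{9}$$
For $h(z)=L(|z|)$, we have $D(x)=E_1L(x)-L(|x|)\ge0$. Part (a) follows from Theorem 2 and Proposition 1.

For (b), we verify the three conditions of Proposition 1, with $N$ large throughout. Constants $C$ and $O(\cdot)$ depend only on $L$, $\varphi$ and $\psi$. Put $\eta=N^{-2}$.

**Step 1: an identity.** For $v\in[0,a]^N$ and $n\notin I$,
$$\Delta_If(v_{-n})=\Delta_If(v)-\Delta_{I\cup\{n\}}f(v).$$
Hence $\sum_nE_jf(v_{-n})=(N-j)E_jf(v)-(j+1)E_{j+1}f(v)$. Apply this for $j=0,1,2$. The $E_1$ and $E_2$ terms cancel, leaving
$$\sum_nJf(v_{-n})=(N-1)f(|v|)-\frac{6}{N(N-2)}E_3f(v). \tag{10}$$

**Step 2: bounds on differences.** For $\#I=j$,
$$\Delta_If(v)=\int_{\prod_{l\in I}[0,v_l]}f^{(j)}\Big(\sum_{l\notin I}v_l+\sum_{l\in I}u_l\Big)\,du. \tag{11}$$
Let $v$ have entries in $[0,a]$ with $|v|\le1$, and let $1\le j\le3$. We claim that
$$|E_jR(v)|\le C,\qquad |E_jG(v)|\le CN^2,\qquad |E_jG(v)|\le \frac{C}{|v|}\ \text{ if }|v|\ge6a. \tag{12}$$

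The first bound follows from (11) and $\sum_{\#I=j}\prod_{l\in I}v_l\le|v|^j$.

The definition of $G$ gives $|G^{(j)}(s)|\le C(s+\eta)^{-j-1}$. If $|v|\ge6a$, every argument in (11) is at least $|v|/2$. This gives the third bound.

For the second, insert $(s+\eta)^{-j-1}=\frac1{j!}\int_0^\infty t^je^{-t(s+\eta)}dt$ into (11):
$$|\Delta_IG(v)|\le C\int_0^\infty e^{-t\eta}\prod_{l\in I}(1-e^{-tv_l})\prod_{l\notin I}e^{-tv_l}\,dt .$$
The products sum to $1$ over all subsets $I$. So $|E_jG(v)|\le C/\eta$.

**Step 3: no deficit.** Let $y=a\mathbf 1-x$ and $\varepsilon=|y|=1-|x|$. By (10),
$$D(x)=(N-1)(P-G)(\varepsilon)+\rho(x)+\sum_ng(x_{-n}),\qquad \rho(x)=\frac{6\,[E_3R(x)+E_3G(y)]}{N(N-2)}. \tag{13}$$
Apply (12) separately for $\varepsilon<6a$ and $\varepsilon\ge6a$. This gives a constant $B$ with
$$|\rho(x)|\le Ba^2(\varepsilon+a)^{-2}. \tag{14}$$
We use this $B$ in (4). Note that $P\ge G$, since $\psi(u)\ge u$.

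Suppose $|x|\ge s_0$. Then $|x_{-n}|\ge s_0/2$ and $1-|x_{-n}|\le\varepsilon+a$ for every $n$. So $\sum_ng(x_{-n})\ge|\rho(x)|$.

Suppose $|x|<s_0$. Then $G$ vanishes at every argument of $E_3G(y)$, and $R=L$ on $[0,|x|]$. Lemma 1(3) and (11) give
$$0\le\rho(x)\le Ca^2S(|x|). \tag{15}$$
In both cases $D(x)\ge0$.

**Step 4: small excess.** By (3), (14) and (15), we have $\rho(x)\le Ca^2S(|x|)$. The sum $\sum_ng(x_{-n})$ vanishes for $|x|<s_0/2$. Otherwise it is at most $Ba^2\varepsilon^{-2}\le Ca^2S(|x|)$.

Put $u=N^2\varepsilon$. The difference $P-G$ vanishes unless $u<2+2\tau$. In that range,
$$(P-G)(\varepsilon)=\frac{A}{N^2\varepsilon^2}\Big(u-\frac{u^2}{\psi(u)}\Big)\le\frac{A\psi(u)}{4N^2\varepsilon^2}\le\frac{A(1+\tau)}{2N^2\varepsilon^2}.$$
With (3) and (13), this yields
$$D(x)\le\Big(\frac{1+\tau}{2N}+\frac C{N^2}\Big)S(|x|)\le\frac{1+2\tau}{2N}\,S(|x|).$$

**Step 5: nonnegative rebates.** For $z\in[0,a]^{N-1}$, put $s=|z|$, $w=a\mathbf 1-z$ and $\sigma=|w|$. Then $1-s=\sigma+a$. We must show that
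$$r:=h(z)-L(s)=[JR(z)-R(s)]+[JG(w)-P(\sigma+a)]-g(z)\ge0 .$$

*Case 1: $s<s_0/2$.* All terms in $G$, $P$ and $g$ vanish, and $R=L$ on $[0,s]$. By (9),
$$r=a[E_1L(z)-L(s)]+\frac{2}{N(N-2)}E_2L(z)\ge0 .$$
This formula also gives $h(0)=0$.

*Case 2: $s\ge s_0/2$ and $\sigma\ge\Gamma a$, where the constant $\Gamma\ge6$ is chosen below.* Since $\sum_lz_l^2\le a$, Taylor's theorem and (12) give
$$JR(z)-R(s)=a[sR'(s)-R(s)]+O(a^2).$$
On $[\sigma-2a,\sigma+a]$, we have $G=P$ and $P^{(j)}=O(\sigma^{-j-1})$. Therefore
$$\begin{aligned}
(1-a)P(\sigma)-P(1-s)&=-aP'(1-s)-aP(1-s)+O(a^2\sigma^{-3}),\\
E_1G(w)&=(1-s)P'(1-s)+O(a\sigma^{-2}).
\end{aligned}$$
Also $E_2G(w)=O(1/\sigma)$ and $g(z)=O(a^3\sigma^{-2})$. Add these terms and use $L'(s)=R'(s)-P'(1-s)$. With (3), we get
$$r=aS(s)+O(a^2\sigma^{-3})\ge\frac a{\sigma^2}\Big(\frac c4-\frac{Ca}{\sigma}\Big).$$
Here $C$ does not depend on $\Gamma$. Taking $\Gamma=\max\{6,4C/c\}$ gives $r\ge0$.

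*Case 3: $\sigma<\Gamma a$.* For large $N$, we have $\varphi=1$ on $[0,\sigma+a]$. There $G$ is positive and nonincreasing. By (12),
$$r=(1-a)G(\sigma)-\frac A{\sigma+a}-a\sum_l[G(\sigma-w_l)-G(\sigma)]+O(1).$$

The indices with $w_l\le\sigma/2$ contribute at most $C\sigma(\sigma/2+\eta)^{-2}$ to the sum. This is $O(G(\sigma))$, because $\psi(u)\le u+4$ gives $G(\sigma)\ge A/(\sigma+4\eta)$. At most one index has $w_l>\sigma/2$, and it contributes at most $G((\sigma-a)_+)$. Hence
$$r\ge(1-Ca)G(\sigma)-\frac A{\sigma+a}-aG((\sigma-a)_+)-C.$$

Write $\sigma=\theta a$. We have $aG(0)=AN/(2+\tau)$, and $G(\theta a)=AN/\theta$ for $1/4\le\theta<\Gamma$. There are three ranges.

- If $\theta\le1/4$, then $G(\sigma)\ge4AN$. So $r\ge AN(4-1-\tfrac12)-C$.
- If $1/4<\theta\le1+\tau/8$, then $\theta(\theta+1)\le2+\tau/2$. So $r\ge AN\big(\frac1{2+\tau/2}-\frac1{2+\tau}\big)-C$.
- If $1+\tau/8<\theta<\Gamma$, then $aG(\sigma-a)\le A/(\theta-1)\le8A/\tau$. So $r\ge\frac{AN}{\Gamma(\Gamma+1)}-C$.

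Each bound is positive for large $N$. Theorem 2 and Proposition 1 now give (b). ∎

## Appendix D. Proof of Theorem 3(c)

**Step 1: the form of the payments.** Take a mechanism that satisfies (A1)–(A3) with finite ratio $\delta$. Consider the profile in which all users use level $1$ with loads $x$, where $|x|<1$. Let $k_n(x)$ be $Q_n$ plus user $n$'s payment, minus the storage cost of his transactions.

For $\kappa>0$, choose the population with $\gamma_n=1$ and
$$W_n(x_n')=L'(|x|)\,x_n'-\kappa(x_n'-x_n)^2+\kappa x_n^2 .$$
The unique maximizer of $\Phi$ is $x$, and $\mathrm{OPT}=S(|x|)+\kappa\sum_nx_n^2$. So this profile is the designated equilibrium, and (A2) forces $\sum_nQ_n=L(|x|)$.

Let $\kappa\to0$ in the equilibrium condition. This gives
$$k_n(x_n',x_{-n})-k_n(x)\ge L'(|x|)(x_n'-x_n).$$
The same inequality holds with the two profiles exchanged. Thus $\partial_nk_n(x)=L'(|x|)$, and
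$$k_n(x)=L(|x|)-h_n(x_{-n})$$
for some functions $h_n$. The excess fee at this profile is $D(x)=(N-1)L(|x|)-\sum_nh_n(x_{-n})$. Letting $\kappa\to0$ again gives
$$0\le D(x)\le\delta S(|x|). \tag{16}$$
The full mixed derivative of $(N-1)L(|x|)$ is not identically zero, since $L$ has a pole. The terms $h_n$ cannot cancel it, so total payments cannot be linear in the rates.

If (A4) also holds, applying it at $x_n=0$ gives $h_n(z)\ge L(|z|)$ for all $z$.

**Step 2: a nearly full system.** Put $u=(1-N^{-2})/N$. By Lemma 1(2),
$$L(Nu)=AN^2+O(1),\qquad L((N-j)u)=AN/j+O(1)\quad(j=1,2).$$
Let user $n$ be idle and let all others have load $u$. At this profile $D\ge0$, and each other user's credit is at least $L((N-2)u)$. Hence
$$h_n(u,\dots,u)\le(N-1)\big[L((N-1)u)-L((N-2)u)\big]=(N-1)\big[AN/2+O(1)\big].$$
Summing over $n$ gives
$$D(u,\dots,u)\ge(N-1)\big[AN^2/2-O(N)\big].$$
By (3), $S(Nu)=AN^4(1+O(N^{-2}))$. So (16) gives $\delta\ge\frac1{2N}-O(N^{-2})$. ∎

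## Appendix E. Proofs of Proposition 2 and Theorem 4

Dividing $L$, $S$ and $h$ by $A$, we may take $L(s)=s/(1-s)$ and $S(s)=s^2/(1-s)^2$. From $L(s)=\int_0^\infty e^{-t}(e^{ts}-1)\,dt$, we obtain
$$\Delta_{\mathcal N}L(x)=\int_0^\infty e^{-t}\prod_n(e^{tx_n}-1)\,dt. \tag{17}$$
At $x=(u,\dots,u)$ with $Nu=1-\varepsilon$, this is a beta integral:
$$\Delta_{\mathcal N}L(x)=\frac1\varepsilon\prod_{i=1}^N\frac{iu}{\varepsilon+iu}\ge\frac1\varepsilon\exp\Big(-\frac\varepsilon u\sum_{i=1}^N\frac1i\Big). \tag{18}$$

**Proposition 2.** Choose $u$ so that $u/\varepsilon=\sum_{i\le N}1/i$. Then $\varepsilon\sim1/(N\ln N)$. Since $S\le\varepsilon^{-2}$, (18) gives $D/S\ge(N-1)\varepsilon/e$. ∎

**Theorem 4, lower bound.** Inequality (16) does not use (A4). Take $\varepsilon=2^{-N/2}$ and $u=(1-\varepsilon)/N$, and form the alternating sum of $D$ over $\{0,u\}^N$. Every $h_n$ cancels. By (16), (18) and $1-(N-i)u\ge i/N$,
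$$(1-o(1))(N-1)2^{N/2}\le\delta\Big[2^N+\sum_{i=1}^N\binom Ni\frac{N^2}{i^2}\Big]\le25\cdot2^N\delta .$$
The last step uses $i^{-2}\le6/((i+1)(i+2))$. So $\delta$ is at least of order $N2^{-N/2}$.

**Theorem 4, upper bound.** Let $N\ge3$ and put
$$p_n(t)=\frac{e^{tx_n}-1}{e^{ta}-1},\qquad \omega(t)=(1-e^{-ta})^N .$$
Then $0\le p_n\le Nx_n\le1$ and $0\le\omega\le1$. The integrand in (17) equals $\omega\prod_np_n$.

Let $Z$ be a sum of independent Bernoulli variables with means $p_n$. Define the multilinear polynomial
$$q(p)=\frac{\mathbb E\big[Z(Z-1)\,\mathbb 1\{N-Z\text{ is even}\}\big]}{N(N-1)2^{N-3}} .$$
Its coefficient of $\prod_np_n$ is $1$, because
$$\sum_{j:\,N-j\text{ even}}\binom Nj\,j(j-1)=N(N-1)2^{N-3}.$$
Also $\mathbb E[Z(Z-1)]\le N^2|x|^2$, so $0\le q\le12\cdot2^{-N}|x|^2$.

With $t_0=2^{N/2}$, set
$$D(x)=(N-1)\Big[\int_0^{t_0}\omega\,q(p)\,dt+\int_{t_0}^\infty\omega\prod_np_n\,dt\Big]\ge0 .$$
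Both $L(|x|)-\Delta_{\mathcal N}L(x)$ and $\prod_np_n-q(p)$ are sums of terms that each omit a coordinate. By (17), the same holds for $(N-1)L(|x|)-D(x)$. After symmetrization, this function equals $\sum_nh(x_{-n})$ for a single $h$. Since $D(0)=0$, we have $h(0)=0$.

It remains to bound the second integral. Write $\varepsilon=1-|x|$.

- If $|x|\ge1/2$, the integral is at most $e^{-t_0\varepsilon}/\varepsilon\le1/(t_0\varepsilon^2)\le4S(|x|)/t_0$.
- If $|x|<1/2$, use $e^{tx_n}-1\le tx_ne^{tx_n}$ for two of the factors. The integrand is then at most $t^2|x|^2e^{-t/2}$. So the integral is at most $|x|^2t_0^{-1}\int_0^\infty t^3e^{-t/2}dt\le96S(|x|)/t_0$.

Thus $D(x)\le108\,N2^{-N/2}S(|x|)$. Theorem 2 and Proposition 1 complete the proof. ∎
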